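\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Promising to Cut Prices:\\ Near-Optimal Revenue from One-Sided Commitment in Repeated Sales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In each of $n$ rounds a seller offers a perishable good to the same buyer, whose private value is drawn once from a known atomless bounded distribution. With full commitment the seller earns $n$ times the one-round monopoly revenue $M$. Devanur, Peres and Sivan studied a seller who can promise not to raise the price but cannot promise not to lower it. For uniform values their promise yields about $\sqrt{n/2}$. We show that one-sided promises, which only ever cap the price, can recover almost the whole benchmark. The seller should promise to \emph{cut} the price.

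For every such distribution there is a monotone, time-invariant cap rule under which a Perfect Bayesian Equilibrium (PBE) exists and \emph{every} PBE earns at least $(n-1)M$. Under this rule the buyer pays once and is then served for free. A pay-as-you-go rule $p_{t+1}\le g(p_t)$ has a PBE with truthful buying, and earns the same revenue in every PBE in which the buyer never accepts a price above his value. With discount factor $1-\delta\ge 1/2$, date-dependent caps give the same conclusions with revenue $M(1/\delta-O(\log(1/\delta)))$. In particular, price ceilings alone can overturn the Coase conjecture in every equilibrium. For many buyers with integer values and reserves, a related promise makes truthful bidding an equilibrium of repeated second-price auctions with personalized reserves.
\end{abstract}

\section{Introduction}

A seller who meets the same buyer again and again is tempted to raise the price after a purchase and to lower it after a refusal. A buyer who foresees this hides his value, and the seller may earn very little. \citet{DPS} asked how much of the loss can be repaired by limited commitment. They pointed out that a promise not to raise the price is easy to enforce, because the buyer will insist on it. A promise not to lower the price is hard to enforce, because both parties gain from breaking it. They analyzed one promise of the first kind, and found that it helps but can still leave the seller with a vanishing share of the commitment revenue.

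\paragraph{Questions we study.}
Is this loss unavoidable for a seller who is always free to lower his price? The Coase conjecture suggests that it is. To settle the question we optimize over all promises that leave him this freedom.

\begin{definition}
In the \emph{repeated sales game}, the buyer's value $v$ is drawn once from an atomless distribution $F$ on $[0,h]$. In round $t$ the seller posts a price $p_t\ge0$ for one perishable item, which costs him nothing, and the buyer accepts or refuses. Round $t$ has weight $w_t$ for both players. The \emph{finite horizon} game has $n$ rounds of weight $1$. The \emph{discounted} game has infinitely many rounds, with $w_t=(1-\delta)^{t-1}$.
\end{definition}

\begin{definition}
A \emph{guarantee} is a rule, fixed before play, that assigns a \emph{cap} to every history. In each round the seller may post any price between $0$ and the current cap.
\end{definition}

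The partial commitment of \citet{DPS} is the guarantee whose cap is the lowest price accepted so far. No guarantee ever forbids a price cut.

\paragraph{The revenue benchmark.}
Let $M=\max_p p(1-F(p))$. With full commitment the seller earns $M\sum_t w_t$. No equilibrium under any guarantee earns more, since its outcome is an incentive compatible and individually rational mechanism (\citealp{Mye,BB}; see Proposition~1 of \citealp{DPS}). For $U[0,1]$ the finite horizon benchmark is $n/4$, while the unique pure threshold equilibrium under partial commitment earns about $\sqrt{n/2}$ \citep[Theorem~3]{DPS}. With discounting, partial commitment has equilibria that earn anything from a vanishing share to almost all of the benchmark \citep[Theorems~5 and~6]{DPS}.

\paragraph{Our results.}
A well chosen guarantee secures almost the whole benchmark in every equilibrium.

To see the idea, suppose that the price must go down one rung of a fixed ladder in each round, ending at zero. A seller who follows the ladder eventually reaches buyers of low value anyway. If he hurries, he skips rungs at which he might have been paid and replaces them with free rounds. So he does not hurry. Prices then do not depend on what he learns, and the buyer has nothing to hide. Two things have to be proved: that no price between the rungs is profitable, and that no other expectations are self-fulfilling.

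Our guarantees come in two forms. In the \emph{pay-as-you-go} form the cap depends only on earlier posted prices. Here we determine the revenue of every \emph{no-overbidding} PBE, that is, every PBE in which the buyer never accepts a price above his value. In the \emph{prepaid} form one purchase makes all later items free. Here we determine the revenue of every PBE, with no restriction on strategies or on off-path beliefs.

\paragraph{1. Finite horizon.}
\begin{itemize}
\item[a.] For $U[0,1]$, the promise to open at no more than $3/4$ and to cut the price by at least $3/(4n)$ in each round has a unique pure threshold PBE outcome. Its revenue is at least $3n/16$, which is $75\%$ of the benchmark (Theorem~\ref{thm:linear}).
\item[b.] For every atomless bounded $F$, a monotone time-invariant guarantee tailored to $F$ earns at least $(n-1)M$, in either form (Theorem~\ref{thm:main}). The inability to rule out price cuts thus costs at most one round of revenue.
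\item[c.] No sharp penalty is needed. If $F$ is strictly increasing, a pay-as-you-go rule $p_{t+1}\le g(p_t)$ with $g$ arbitrarily close to the identity earns $(1-o(1))nM$ in every no-overbidding PBE (Theorem~\ref{thm:gentle}).
\end{itemize}

\paragraph{2. Time discounted infinite horizon.}
\begin{itemize}
\item[a.] For every atomless bounded $F$ and $\delta\le1/2$, a date-dependent guarantee earns at least $M(1/\delta-3-3\ln(1/\delta))$, in either form (Theorem~\ref{thm:disc}). It makes all later items free if the seller undercuts a published schedule. As a consequence, caps give the seller almost the static monopoly profit in every PBE of the classical bargaining game (Corollary~\ref{cor:coase}).
\item[b.] For $U[0,1]$, the time-invariant promise that \emph{each price cut is at least as large as the previous one}, with suitable opening terms, earns more than $82\%$ of the benchmark in every no-overbidding PBE when $\delta$ is small (Theorem~\ref{thm:concave}). For comparison, \citet[Theorem~7]{DPS} obtain about $69\%$ by confining the seller to scale-invariant strategies, which also limits his price cuts.
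\item[c.] For $U[0,1]$, a monotone rule that remembers only the last price cannot support more than $O(\sqrt{\log(1/\delta)/\delta})$ in the truthful equilibria that we use (Proposition~\ref{prop:lower}).
\end{itemize}

\paragraph{3. Auctions with personalized reserves.}
\citet{DPS} close by asking about many buyers and personalized reserve prices. Suppose that values and reserves are integers between $0$ and $K$. We give a guarantee that caps reserves and payments, under which truthful bidding is a PBE for every joint distribution of values, although the seller sees all bids. This PBE earns the revenue of any chosen static reserves in all but $K-1$ rounds (Theorem~\ref{thm:auction}). We make no claim about other equilibria of this game.

\subsection{Related Work}

\paragraph{Repeated sales.}
The model goes back to \citet{HT} and \citet{Sch}. With finitely many values, all above cost, and a long finite horizon, they found that the seller charges the lowest value until near the end. Schmidt assumes a weak Markov property. The closest work to ours is \citet{DPS}, from which we take the question, the benchmark, and the link between repeated sales and bargaining. Our guarantees ask more than theirs in two ways: they are triggered by refused offers as well, and their parameters are chosen with $F$ in mind. Later papers obtain a constant fraction of the benchmark, for restricted classes of equilibria, by adding competing buyers \citep{ILPT} or naive buyers \citep{PPT}.

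\paragraph{The Coase conjecture.}
\citet{Coase} argued that a durable goods monopolist who can revise his price quickly loses his market power. \citet{FLT} and \citet{GSW} proved versions of this claim. When the lowest value equals the cost, \citet{AD} constructed equilibria with almost the monopoly profit. In them the price falls slowly, and a deviation is followed by a Coasian continuation. The schedule of Theorem~\ref{thm:disc} uses their idea, with the punishment written into the guarantee. In their game the Coasian equilibrium is still available from the start. In ours all equilibria have the same revenue.

\citet{Butz} showed that a promise made to customers can deter price cuts. His best-price provision works through refunds to earlier purchasers, so it has no force against a single buyer who has never bought. Other ways around the conjecture use capacity choice \citep{MW}, outside options \citep{BP}, revocable dynamic contracts \citep{BGS}, or many goods \citep{Whi}. We know of no earlier result in which a guaranteed minimum rate of price decline plays this role.

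\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the equilibrium notions. Section~\ref{sec:markdown} reduces the equilibrium analysis to an inequality about a truthful buyer. Sections~\ref{sec:finite}, \ref{sec:disc} and~\ref{sec:auction} treat the three settings above, and Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Perfect Bayesian Equilibrium.}
All prices and responses are observed, and strategies may be mixed. At each history the seller has a belief about $v$, which is initially $F$. His own prices do not change it. After any price, it is updated by Bayes' rule if the buyer's response had positive probability under the current belief, and is arbitrary otherwise. A PBE consists of strategies and beliefs such that the seller and every buyer type best respond at every history. As usual, we ignore null sets of types when describing outcomes.

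\paragraph{Kinds of equilibria.}
In a \emph{pure threshold} PBE the seller plays a pure strategy, and at each history the buyer accepts exactly when $v$ is at least some threshold. In a \emph{no-overbidding} PBE no type ever accepts a price above his value. This is a condition on equilibrium play only, and the buyer may still deviate in any way. The buyer is \emph{truthful} if he accepts exactly when $v\ge p_t$. The \emph{truthful profile} consists of a truthful buyer and a seller who always posts the cap.

\paragraph{Notation.}
Fix a monopoly price $p^*$ and let $q^*=1-F(p^*)$, so that $M=p^*q^*>0$. Fix also $y^*\in(0,p^*)$ that maximizes $y(F(p^*)-F(y))$ over $y\ge0$, and call the maximum $Q\ge0$. If $F(p^*)>0$, such a point exists because $F$ is continuous and $F(0)=0$. Otherwise take $y^*=p^*/2$. In the discounted game we write $\beta=1-\delta$.

\section{Markdown guarantees}\label{sec:markdown}

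Consider a guarantee whose cap $c(H)$ in round $t$ depends only on the price history $H=(p_1,\dots,p_{t-1})$. Write $Hp$ for $H$ followed by $p$, and $b(H)$ for the last price in $H$. For the empty history, $b(\emptyset)$ is a number $p_0\le h$ specified with the guarantee. The \emph{default path} from $H$ is the sequence $D_t(H),D_{t+1}(H),\dots$ obtained by posting the cap from round $t$ on.

\begin{definition}
Such a guarantee is a \emph{markdown guarantee} if:
\begin{itemize}
\item[(G1)] $c(H)\le b(H)$ for all $H$, and the cap is $0$ after some round $N$ (with $N\le n$ in the finite horizon game);
\item[(G2)] if $p\le p'\le c(H)$, then $D_s(Hp)\le D_s(Hp')$ for all $s>t$.
\end{itemize}
\end{definition}

Define
\[
A_H(v)=\sum_{s\ge t}w_sD_s(H)\,\one[v\ge D_s(H)],\qquad B_H=\sum_{s\ge t}w_sD_s(H).
\]
Thus $A_H(v)$ is what a truthful type $v$ pays on the default path, and $B_H$ is the cost of buying in every round. The \emph{default revenue} is $R=\int A_\emptyset\,dF$.

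\begin{definition}
A markdown guarantee \emph{binds} for $F$ if, for every $H$ and every $p\le c(H)$,
\begin{equation}\label{eq:bind}
\int_0^{b(H)}\big(w_tp\,\one[v\ge p]+A_{Hp}(v)\big)\,dF(v)\ \le\ \int_0^{b(H)}A_H(v)\,dF(v).
\end{equation}
\end{definition}

In words, the seller does not want to go below the cap against a truthful buyer who has refused every offer so far.

Call a belief $\mu$ \emph{admissible} at $H$ if its restriction to $[0,b(H))$ is a nonnegative multiple of the restriction of $F$. Its restriction to $[b(H),h]$ is arbitrary, and we call it the \emph{upper part} of $\mu$. The prior is admissible at the empty history.

\begin{fact}\label{fact:below}
Every feasible sequence of prices after $H$ is, round by round, at most the default path from $H$.
\end{fact}

This follows from (G2) by backward induction from round $N$.

\begin{fact}\label{fact:cap}
Suppose that the guarantee binds and $\mu$ is admissible at $H$. Then $p=c(H)$ maximizes $\int(w_tp\,\one[v\ge p]+A_{Hp}(v))\,d\mu$ over $[0,c(H)]$. It is the only maximizer if the upper part of $\mu$ is nonzero.
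\end{fact}

Indeed, \eqref{eq:bind} covers the types below $b(H)$. By (G1), each type in the upper part pays $w_tp+B_{Hp}$, which is strictly increasing in $p$ by (G2).

\begin{lemma}\label{lem:spot}
If a markdown guarantee binds for $F$, then the truthful profile is a PBE, and every no-overbidding PBE has the default revenue.
\end{lemma}

\begin{proof}
\emph{Existence.} Update beliefs by Bayes' rule when possible, and to the point mass at $h$ otherwise. With a truthful buyer, all these beliefs are admissible. By Fact~\ref{fact:cap} the seller has no profitable one-round deviation, which suffices because he has choices in only $N$ rounds. Prices do not depend on the buyer's responses, so truthful buying is optimal.

\emph{Revenue.} Fix a no-overbidding PBE. We show by backward induction that, at every history with price history $H$ and an atomless admissible belief $\mu$:
\begin{itemize}
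\item[(i)] the seller's continuation revenue is $\int A_H\,d\mu$;
\item[(ii)] almost every type in the upper part of $\mu$ faces the default path with probability one.
\end{itemize}
Both claims are trivial after round $N$. In round $t\le N$, let the seller post any $p\le c(H)$. All types below $p$ refuse, and $p\le b(H)$. Hence each response of positive probability leads to an atomless belief that is admissible at $Hp$. Its upper part consists of the types $v\ge p$ that gave this response.

Suppose that a positive mass of types $v>p$ refuses. By (ii) at $Hp$, almost every such type then gets at most $\sum_{s>t}w_s(v-D_s(Hp))^+$. By Fact~\ref{fact:below}, accepting and then buying truthfully gives him at least this amount plus $w_t(v-p)$, whatever the seller believes. This is a contradiction, so almost every type responds truthfully to $p$.

By (i) at $Hp$, posting $p$ therefore earns $\int(w_tp\,\one[v\ge p]+A_{Hp}(v))\,d\mu$. Fact~\ref{fact:cap} gives (i) at $H$. If the upper part of $\mu$ is nonzero, the same fact shows that the seller posts $c(H)$ with probability one. The types in the upper part accept and belong to the upper part of the next belief, which gives (ii).
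\end{proof}

\paragraph{The prepaid form.}
The proof above assumes that a low type does not overpay in order to influence later prices. We can dispense with this assumption by collecting the whole bill at the first purchase.

The \emph{prepaid form} of a markdown guarantee keeps a notional price history $H$, initially empty. Until the first purchase, the cap in round $t$ is $B_H/w_t$. After a purchase the cap is $0$ forever. If a price $P$ is refused, $H$ is extended by a notional price $r\le c(H)$. This price is given by any fixed measurable rule such that
\begin{equation}\label{eq:record}
w_tr+B_{Hr}\le w_tP,\qquad\text{and}\qquad r=c(H)\ \text{ when }\ P=B_H/w_t.
\end{equation}
Such rules exist, since $B_{H0}=0$ by (G1). Call a markdown guarantee \emph{nested} if $r\le p\le c(H)$ implies $A_{Hr}(v)\le A_{Hp}(v)$ for all $v$.

\begin{lemma}\label{lem:prepaid}
If a nested markdown guarantee binds for $F$, then its prepaid form has a pure threshold PBE, and every PBE of the prepaid form has the default revenue.
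\end{lemma}

\begin{proof}
Let $W_t=\sum_{s\ge t}w_s$. Consider a price $P$ posted in round $t\le N$ before any purchase, with notional price $r$. Define $q$ by $w_tP=w_tq+B_{Hr}$, so that $q\ge r$. A type $v$ who accepts gets
\begin{equation}\label{eq:accept}
vW_t-w_tP=w_t(v-q)+\big[vW_{t+1}-B_{Hr}\big].
\end{equation}
If he refuses, he can secure at least the bracketed term by accepting the next price.

\emph{The seller's problem.} Suppose that exactly the types $v\ge q$ accept, and that the others go on to pay $A_{Hr}(v)$. Since $A_{Hr}(v)=B_{Hr}$ for $v\ge r$, type $v$ pays
\[
\tilde A(v)=w_tq\,\one[v\ge q]+A_{Hr}(v)\le w_tP .
\]
When $P$ is the cap, $q=r=c(H)$ and $\tilde A=A_H$. We claim that $\int_0^{b(H)}\tilde A\,dF\le\int_0^{b(H)}A_H\,dF$ for every $P$.

If $q\le c(H)$, nestedness gives $A_{Hr}\le A_{Hq}$, and \eqref{eq:bind} applies. If $q>c(H)$, the inequality holds type by type. A type $v\ge q$ pays $w_tP\le B_H=A_H(v)$, and a type $v<q$ pays $A_{Hr}(v)\le A_{Hc(H)}(v)\le A_H(v)$. This proves the claim.

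Moreover, if $P$ is below the cap, each type $v\ge b(H)$ pays at most $w_tP<B_H=A_H(v)$. So for admissible $\mu$ the cap maximizes $\int\tilde A\,d\mu$, and it is the only maximizer if the upper part is nonzero.

\emph{Existence.} Let the seller always post the cap. Let the buyer make his first purchase when $v\ge q$, and accept all free items. Use Bayes' rule when possible and the point mass at $h$ otherwise. Beliefs before a purchase are admissible, since $q\ge r$. After a refusal, a first purchase in round $u>t$ gives type $v$ the utility $\sum_{s\ge u}w_s(v-D_s(Hr))$. The numbers $q,D_{t+1}(Hr),D_{t+2}(Hr),\dots$ are nonincreasing. By \eqref{eq:accept}, it is therefore optimal to buy at the first of them that is at most $v$. This is the prescribed strategy, and it produces the payments $\tilde A$. By the previous step, the seller has no profitable one-round deviation.

\emph{Revenue.} Fix any PBE. We show by backward induction that, at every history with no purchase and an atomless admissible belief $\mu$:
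\begin{itemize}
\item[(i)] the seller's continuation revenue is $\int A_H\,d\mu$;
\item[(ii)] almost every type in the upper part of $\mu$ has continuation utility $vW_t-B_H$.
\end{itemize}
After round $N$ all items are free and both claims hold. In round $t\le N$, let the seller post $P$. By \eqref{eq:accept}, every type $v<q$ strictly prefers to refuse. Since $r\le q$ and $r\le b(H)$, a refusal of positive probability leads to an atomless belief that is admissible at $Hr$. By (ii) at $Hr$, almost every type $v>q$ that refuses gets exactly the bracketed term in \eqref{eq:accept}, which is less than he gets by accepting. So almost all types above $q$ accept.

By (i) at $Hr$, posting $P$ earns $\int\tilde A\,d\mu$. Our solution of the seller's problem now gives (i) at $H$. If the upper part is nonzero, the seller posts the cap with probability one and almost every type in the upper part accepts. This gives (ii).
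\end{proof}

\section{Finite horizon with guaranteed markdowns}\label{sec:finite}

\subsection{The linear demand case}

We begin with the simplest markdown guarantee.

\begin{theorem}\label{thm:linear}
Let $F=U[0,1]$, $n\ge3$ and $\eps=3/(4n)$. Under the guarantee $p_1\le3/4$, $p_{t+1}\le(p_t-\eps)^+$, the truthful profile is a PBE with revenue
\[
\frac{3(n+1)(2n-1)}{32n}\ \ge\ \frac{3n}{16}.
\]
Every pure threshold PBE has the same outcome, and every no-overbidding PBE has the same revenue.
\end{theorem}

\begin{proof}
Put $p_0=(n+1)\eps\le1$. The cap in round $t$ is at most $(n+1-t)\eps$. So this is a markdown guarantee, and the horizon never cuts off a positive price of a default path.

Suppose that the belief is uniform on $[a,b']$ with $b'\ge b(H)$. Against a truthful buyer, posting $p$ and then the caps earns a positive multiple of
\[
\Pi(p)=\sum_{j\ge0}(p-j\eps)^+\big(b'-\max(a,p-j\eps)\big).
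\]
Let $0<p<c(H)$, so that $b'>p+\eps$. Suppose that $l$ of the numbers $p-j\eps$ are positive and that $k$ of them exceed $a$. Except at finitely many points,
\[
\Pi'(p)=k\big(b'-2p+(k-1)\eps\big)+(l-k)(b'-a).
\]
This is positive if $k=0$. If $k\ge1$, then $b'-a>k\eps$, and
\[
\Pi'(p)>k(k\eps-p)+(l-k)k\eps=k(l\eps-p)\ge0 .
\]
Since $\Pi$ is continuous, the cap is its only maximizer. The case $a=0$, $b'=b(H)$ shows that the guarantee binds, so Lemma~\ref{lem:spot} applies. The default revenue $\sum_{j=1}^nj\eps(1-j\eps)$ has the stated value.

Now fix a pure threshold PBE. We show by backward induction that, from every belief of the above form, prices follow the default path and the buyer is truthful. Let the seller post $p$. If acceptance has positive probability, it leads to a belief of the same form, and hence to the default path. By Fact~\ref{fact:below}, an accepting type below $p$ would do better to refuse. So all types below $p$ refuse. If refusal has positive probability, it therefore also leads to a belief of the same form. A refusing type above $p$ would then do better to accept. Thus the response to every $p$ is truthful, the seller maximizes $\Pi$, and he posts the cap.
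\end{proof}

\subsection{General distributions}

A \emph{ladder} is a sequence $0=x_0<x_1<\dots<x_{n+1}\le h$. Its guarantee has opening cap $x_n$ and requires $p_{t+1}\le g(p_t)$, where
\[
g(p)=x_{j-1}\ \text{ for }x_j\le p<x_{j+1},\ j\ge1,\qquad g(p)=0\ \text{ for }p<x_1 .
\]
That is, we round the price down to a rung and then go one rung lower. The function $g$ is nondecreasing. Put $p_0=x_{n+1}$ and $m_j=F(x_{j+1})-F(x_j)$.

\begin{lemma}\label{lem:ladder}
In the finite horizon game, the guarantee of a ladder is a nested markdown guarantee with default revenue $\sum_{j=1}^nx_j(1-F(x_j))$. It binds if $x_1$ maximizes $y(F(x_2)-F(y))$ and
\begin{equation}\label{eq:rungs}
(x_{j+1}-x_j)\,m_j\le x_j\,m_{j+1}\qquad(2\le j\le n-1).
\end{equation}
\end{lemma}

\begin{proof}
The cap in round $t$ is some $x_k$ with $k\le n+1-t$. The default path thus visits each of $x_k,\dots,x_1$ once and is zero afterwards. This gives (G1), (G2), nestedness and the revenue formula.

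Let $c(H)=x_k$ with $k\ge1$, so that $b=b(H)\ge x_{k+1}$. Write $R_b(y)=y(F(b)-F(y))$. For a price $p\in[x_j,x_{j+1})$ with $j<k$, condition \eqref{eq:bind} reads
\[
R_b(p)+\sum_{i<j}R_b(x_i)\le\sum_{i\le k}R_b(x_i).
\]
All terms are nonnegative, so it suffices to show that $R_b(p)\le R_b(x_j)+R_b(x_{j+1})$. The right side minus the left side is nondecreasing in $b$, because $x_j+x_{j+1}\ge p$. We may therefore take $b=x_{j+2}$, and it remains to prove
\begin{equation}\label{eq:local}
p\big(F(x_{j+2})-F(p)\big)\le x_j(m_j+m_{j+1})+x_{j+1}m_{j+1}.
\end{equation}
For $j=0$ this is the optimality of $x_1$. For $j=1$ the left side equals $p(F(x_2)-F(p))+pm_2$, which is at most $x_1m_1+x_2m_2$. For $j\ge2$ the left side is at most $x_{j+1}(m_j+m_{j+1})$, and \eqref{eq:local} follows from \eqref{eq:rungs}.
\end{proof}

\begin{theorem}\label{thm:main}
For every atomless $F$ on $[0,h]$ and every $n\ge2$, there are a number $R\ge(n-1)M$, nondecreasing functions $g$ and $G$, and opening caps such that the following hold in the $n$-round game.
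\begin{itemize}
\item[(a)] Under the guarantee $p_{t+1}\le g(p_t)$, the truthful profile is a PBE, and every no-overbidding PBE has revenue $R$.
\item[(b)] Suppose instead that the cap is $G(p_t)$ as long as the buyer has not purchased, and $0$ once he has. Then a pure threshold PBE exists, and every PBE has revenue $R$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $0<\eta\le q^*/(2n)$. Put $x_1=y^*$ and $x_2=p^*$. For $3\le j\le n+1$, choose $x_j$ with $F(x_j)=F(p^*)+(j-2)\eta$. For $j\ge2$ we have
\[
x_jq^*/2\le x_j(1-F(x_j))\le M,
\]
so $p^*\le x_j\le2p^*$. Also $m_j=\eta$ for $2\le j\le n$. Hence \eqref{eq:rungs} holds, and the guarantee binds by Lemma~\ref{lem:ladder}. Its default revenue satisfies
\[
R\ge y^*q^*+(n-1)p^*(q^*-n\eta),
\]
which is at least $(n-1)M$ when $\eta$ is small enough. Lemma~\ref{lem:spot} gives (a).

For (b), let $X_j=x_1+\dots+x_j$, with $X_0=0$. Record a refused price $P\in[X_j,X_{j+1})$ as $r=x_j$. This satisfies \eqref{eq:record}. The resulting prepaid form has opening cap $X_n$, with $G(P)=X_{j-1}$ on $[X_j,X_{j+1})$ for $j\ge1$ and $G(P)=0$ below $X_1$. Now apply Lemma~\ref{lem:prepaid}.
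\end{proof}

\begin{remark}
For $U[0,1]$ we have $p^*=1/2$ and $y^*=1/4$. As $\eta\to0$, the revenue tends to $n/4-1/16$.
\end{remark}

Under this ladder a price just below $p^*$ is followed by free items, which resembles a penalty. Without such a cliff the seller can still earn almost all of the benchmark.

\begin{theorem}\label{thm:gentle}
Let $F$ be atomless and strictly increasing on $[0,h]$, and let $\gamma>0$. There is a nondecreasing function $g$ on $[0,p^*)$, independent of $n$ and satisfying $p-\gamma\le g(p)\le p$, with the following property. For each $n\ge2$ and a suitable opening cap, the truthful profile is a PBE under the guarantee $p_{t+1}\le g(p_t)$, and every no-overbidding PBE has revenue $nM-o(n)$. If $F$ has a density bounded away from zero, the revenue is $nM-O(1)$. The error terms depend on $F$ and $\gamma$.
\end{theorem}

\begin{proof}
Choose $0<x_2<\min(\gamma/2,p^*)$, and let $x_1\in(0,x_2)$ maximize $y(F(x_2)-F(y))$. For an integer $L$, put $\eta=(F(p^*)-F(x_2))/(L+1)$. Define $x_3,x_4,\dots$ by letting $m_2,m_3,\dots$ consist of $L$ copies of $\eta$ followed by $\eta/2,\eta/4,\dots$. Then $x_j$ increases to $p^*$. Since $F^{-1}$ is uniformly continuous, we can fix $L$ so large that $x_{j+1}-x_j\le x_2/2$ for all $j\ge2$. Together with $m_{j+1}\ge m_j/2$, this gives \eqref{eq:rungs}.

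Let $g$ be the function defined by this infinite ladder. Consecutive rungs are at most $\gamma/2$ apart, so $g(p)\ge p-\gamma$. With opening cap $x_n$, Lemmas~\ref{lem:spot} and~\ref{lem:ladder} give the revenue
\[
\sum_{j=1}^nx_j(1-F(x_j))\ \ge\ nM-q^*\sum_{j=1}^n(p^*-x_j).
\]
The last sum is $o(n)$. If the density is bounded away from zero, its terms eventually decay geometrically.
\end{proof}

\begin{remark}
Prices never rise along the $\Theta(\sqrt n)$ equilibrium of \citet{DPS}, so that equilibrium obeys the rule with $g(p)=p$. Theorem~\ref{thm:gentle} shows that an arbitrarily small tightening of this rule raises the revenue to $(1-o(1))n/4$.
\end{remark}

\section{Time discounted infinite horizon}\label{sec:disc}

With discounting, a seller who skips a rung collects the lower rungs sooner. We first show that this defeats the rules of the previous section.

\begin{proposition}\label{prop:lower}
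Let $F=U[0,1]$ and $\delta\le1/2$. Consider a guarantee $p_1\le x_1\le1$, $p_{t+1}\le g(p_t)$, where $g$ is nondecreasing and $g(p)\le p$. If the truthful profile is a PBE, its revenue is at most $8\sqrt{\ln(2/\delta)/\delta}$.
\end{proposition}

\begin{proof}
Let $x_0=1$, $x_{t+1}=g(x_t)$ for $t\ge1$, and $m_t=x_{t-1}-x_t$. Put
\[
B_t=\sum_{s\ge t}\beta^{s-t}x_s,\qquad V_t=\sum_{s\ge t}\beta^{s-t}x_s(x_{t-1}-x_s)=m_tB_t+\beta V_{t+1}.
\]
Then $0\le B_t-B_{t+1}\le1$ and $x_t\ge\delta B_t$. The revenue is $V_1\le B_1$. Write $B=B_1$. We may assume $B\ge8$, since otherwise the bound holds. Let $T=\lfloor B/2\rfloor\ge B/4$. For $t\le T+1$ we have $B_t\ge B/2$, and in particular $x_t>0$.

After $t-1$ refusals the belief is $U[0,x_{t-1}]$, and following the caps earns $V_t$, up to normalization. Posting $x_{t+1}$ and then the caps earns $m_tB_{t+1}+V_{t+1}$. So $m_t(B_t-B_{t+1})\ge\delta V_{t+1}$, and hence $m_t\ge\delta V_{t+1}$. Since $\delta B\le1$, for $t\le T$ we obtain
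\[
V_t\ge(\beta+\delta B_t)V_{t+1}\ge(1+\delta B/4)V_{t+1}\ge e^{\delta B/8}V_{t+1}.
\]
In round $T+1$ the seller could post $x_{T+1}/2$, so $V_{T+1}\ge x_{T+1}^2/4\ge\delta^2B^2/16$. Therefore $B\ge V_1\ge e^{\delta B^2/32}\delta^2B^2/16$. This gives $e^{\delta B^2/32}\le2/\delta^2$, and the bound follows.
\end{proof}

There are two remedies. The cap can depend on the date, or it can depend on the last two prices.

\subsection{General distributions and the Coase conjecture}

A \emph{schedule} is a sequence $h\ge x_0\ge x_1\ge\dots\ge x_N$. Its guarantee sets the cap in round $t\le N$ to $x_t$ if $p_s=x_s$ for all $1\le s<t$. In all other cases the cap is $0$. With $p_0=x_0$, this is a nested markdown guarantee.

A flat schedule at $p^*$ will not do in general. After a refusal the seller would have nothing to lose by making one last cheap sale. The schedule must fall just fast enough to pay him for waiting.

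\begin{theorem}\label{thm:disc}
For every atomless $F$ on $[0,h]$ and every $\delta\le1/2$, there is a schedule with default revenue
\[
R\ \ge\ M\Big(\frac1\delta-3-3\ln\frac1\delta\Big)
\]
such that the following hold in the discounted game.
\begin{itemize}
\item[(a)] Under its guarantee, the truthful profile is a PBE, and every no-overbidding PBE has revenue $R$.
\item[(b)] Under the prepaid form, a pure threshold PBE exists, and every PBE has revenue $R$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The schedule.} Let $k\ge1$ be the largest integer with $\beta^k\ge\delta$, and put
\[
a_i=\sum_{j=1}^i\frac{\delta^2}{1-\beta^j}\qquad(0\le i\le k).
\]
For $1\le j\le k$ we have $\beta^j\in[\delta,1-\delta]$, so $\beta^j(1-\beta^j)\ge\delta\beta$. The $j$th term of the sum is thus at most $\delta\beta^{j-1}$, and
\begin{equation}\label{eq:a}
a_i\le1-\beta^i .
\end{equation}
For $0\le t<k$, choose $x_t$ with $F(x_t)=F(p^*)+q^*a_{k-t}$. Put $x_k=p^*$, $x_{k+1}=y^*$ and $N=k+1$.

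\emph{The guarantee binds.} Only histories on the schedule need to be checked. In round $k+1$, condition \eqref{eq:bind} is the definition of $y^*$. Let $t\le k$ and $i=k-t+1$, so that $b=x_{t-1}$ satisfies $F(b)=F(p^*)+q^*a_i$. Since $x_s\ge p^*$ for $s\le k$, the right side of \eqref{eq:bind}, divided by $w_t$, is at least $MS+\beta^iQ$, where
\[
S=\sum_{l=1}^i\beta^{l-1}(a_i-a_{i-l})
=\sum_{j=1}^i\frac{\delta^2}{1-\beta^j}\sum_{l=i-j+1}^{i}\beta^{l-1}
=\delta\sum_{j=1}^i\beta^{i-j}=1-\beta^i .
\]
A price $p<x_t$ is followed by free items. By \eqref{eq:a}, the left side of \eqref{eq:bind}, divided by $w_t$, is
\begin{align*}
p\big(F(b)-F(p)\big)&\le p\big(F(p^*)-F(p)\big)+(1-\beta^i)\,pq^*\\
&=(1-\beta^i)\,p\big(1-F(p)\big)+\beta^i\,p\big(F(p^*)-F(p)\big)\\
&\le(1-\beta^i)M+\beta^iQ .
\end{align*}
So the guarantee binds, and Lemmas~\ref{lem:spot} and~\ref{lem:prepaid} give (a) and (b).

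\emph{The revenue.} Each of the first $k$ rounds earns at least $M(1-a_k)$ before discounting. Hence $R\ge M(1-a_k)(1-\beta^k)/\delta$. The choice of $k$ gives $\beta^k<\delta/\beta\le2\delta$ and $k\le\ln(1/\delta)/\delta\le\delta^{-2}$. Since $\beta^j\le1/(1+j\delta)$,
\[
a_k\le\sum_{j=1}^k\Big(\delta^2+\frac\delta j\Big)\le k\delta^2+\delta(1+\ln k)\le\delta\Big(1+3\ln\frac1\delta\Big).
\]
The bound on $R$ follows.
\end{proof}

In the \emph{bargaining game with one-sided offers}, the seller offers a single durable good until it is sold. A sale at price $\pi$ in round $t$ gives the seller $\beta^{t-1}\pi$ and the buyer $\beta^{t-1}(v-\pi)$.

\begin{corollary}\label{cor:coase}
For every atomless $F$ on $[0,h]$ and every $\delta\le1/2$, there is a guarantee under which the bargaining game has a PBE, and every PBE gives the seller at least $M(1-3\delta-3\delta\ln(1/\delta))$.
\end{corollary}

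\begin{proof}
In the prepaid game, a first purchase at price $P$ in round $t$ gives the seller $\beta^{t-1}P$ and the buyer $\beta^{t-1}(v/\delta-P)$. Multiplying all prices, caps and payoffs by $\delta$ turns this game into the bargaining game with a guarantee. Now apply Theorem~\ref{thm:disc}(b).
\end{proof}

\subsection{The linear demand case: cuts that never shrink}

For uniform values a large share of the benchmark is available with neither a calendar nor a forfeiture. Given $p_0\le1$ and an integer $K\ge2$, the \emph{concave guarantee} is
\[
p_1\le p_0(1-1/K),\qquad p_{t+1}\le\big(p_t-(p_{t-1}-p_t)\big)^+\quad(t\ge1).
\]

\begin{theorem}\label{thm:concave}
Let $F=U[0,1]$. For all sufficiently small $\delta$ there are $p_0$ and $K$ such that, under the concave guarantee, the truthful profile is a PBE and every no-overbidding PBE earns more than $0.828$ times the benchmark $1/(4\delta)$.
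\end{theorem}

\begin{proof}
Let $\theta=\ln(1/\beta)$ and $K=\lfloor8/(3\theta)\rfloor$. If the last price is $b$ and the seller cuts it by $d$, the prices from this round on are by default $(b-jd)^+$ for $j=1,2,\dots$. So (G1) and (G2) hold. Every feasible cut satisfies $b/K\le d\le b$. To show that the guarantee binds, it therefore suffices to show that
\[
\Pi(d)=\sum_{j\ge1}\beta^j(b-jd)^+\,jd
\]
is nonincreasing on $[b/K,b]$. If $l-1<b/d<l$ for an integer $2\le l\le K$, then
\[
\Pi'(d)=\sum_{j=1}^{l-1}\beta^jj(b-2jd)\le dE_l,\qquad\text{where}\quad E_l=\sum_{j=1}^{l-1}\beta^jj(l-2j).
\]
We show that $E_l\le0$.

\emph{Case 1: $l\theta\le2$.} For $j<l/2$, the terms $j$ and $l-j$ add up to $(l-2j)\big(j\beta^j-(l-j)\beta^{l-j}\big)$. This is nonpositive, because
\[
\ln\frac{l-j}{j}\ge\frac{2(l-2j)}{l}\ge\theta(l-2j).
\]

\emph{Case 2: $T=l\theta\in[2,8/3]$.} The quantity $\theta^3E_l$ is a Riemann sum. As $\delta\to0$ it approaches, uniformly in $T$,
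\[
J(T)=\int_0^Te^{-\tau}\tau(T-2\tau)\,d\tau=T-4+(T^2+3T+4)e^{-T}.
\]
For $T\ge2$ we have $J'(T)=1-(T^2+T+1)e^{-T}\ge1-7e^{-2}>0$. Also $J(8/3)<-0.005$. So $E_l<0$ for small $\delta$.

Lemma~\ref{lem:spot} now applies. Take $T=8/3$. As $\delta\to0$, the default revenue multiplied by $\delta$ tends to $p_0I_1-p_0^2I_2$, where $I_i=\int_0^Te^{-\tau}(1-\tau/T)^i\,d\tau$. Explicitly,
\[
I_1=1-\frac{1-e^{-T}}{T}=0.65105\ldots,\qquad I_2=1-\frac{2I_1}{T}=0.51170\ldots
\]
With $p_0=I_1/(2I_2)\approx0.636$, the limit is $I_1^2/(4I_2)>0.828/4$.
\end{proof}

\section{Auctions with personalized reserves}\label{sec:auction}

There are now several buyers and $n$ undiscounted rounds, with one item for sale in each. Money is discrete, so values, bids and reserves are integers. The values $v_i\in\{0,\dots,K\}$ are drawn once from an arbitrary joint distribution.

In round $t$ there is a \emph{ceiling} $c_t$. The seller sets a reserve for each buyer, and the buyers bid in $\{0,\dots,c_t\}$. The auction is second-price with eager reserves \citep{PPV}. Bids below their reserves are discarded. The highest remaining bid wins, with ties broken by index, and the winner pays the larger of his reserve and the highest other remaining bid. Thus nobody pays more than $c_t$. Reserves and bids are public.

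Fix list reserves $r_i\in\{0,\dots,K\}$. The guarantee starts with $c_1=n$ and caps the reserve of buyer $i$ in round $t$ at $\min(r_i,c_t)$. If the seller sets every reserve at its cap, then $c_{t+1}=(c_t-1)^+$. Otherwise $c_{t+1}=(y-1)^+$, where $y$ is the lowest of the reserves that he set below their caps.

\begin{theorem}\label{thm:auction}
Let $n\ge K\ge1$. Under this guarantee, for every joint distribution of the integer values, there is a PBE in which the seller always sets the reserves at their caps and buyer $i$ always bids $\min(v_i,c_t)$. Its revenue is at least $n-K+1$ times the revenue of one truthful second-price auction with the list reserves.
\end{theorem}

\begin{proof}
We show that the strategies are best responses at every history for every value profile. They then form a PBE with any beliefs that obey Bayes' rule. Reserves and ceilings do not depend on past bids, and bidding $\min(v_i,c_t)$ is dominant within a round. So the buyers best respond.

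Fix the values. Let $\rho(c)\ge0$ be the revenue of a round with ceiling $c$ and all reserves at their caps, so that $\rho(0)=0$. The ceiling never exceeds the number of remaining rounds. Hence, from ceiling $c$, the seller's strategy earns $\sum_{k\le c}\rho(k)$. Consider a one-round deviation with lowest undercut reserve $y<c$, and let $z$ be its revenue in the current round. In total it earns $z+\sum_{k<y}\rho(k)$. It suffices to find $k\in\{y,\dots,c\}$ with $z\le\rho(k)$.

Let $S$ be the set of buyers who meet their lowered reserves but would not meet their caps. Without $S$, the auction has its usual participants and weakly lower reserves, so it earns at most $\rho(c)$. If $S$ is empty we are done.

Otherwise let $i$ be a buyer in $S$ of highest value, and put $u=v_i$. Then $y\le u<\min(r_i,c)$. Adding bids of at most $u$ gives $z\le\max(\rho(c),u)$. At ceiling $u$, buyer $i$ has reserve cap $u$ and bids $u$. He either wins and pays $u$, or forces the winner to pay $u$. So $\rho(u)=u$, and $z\le\max(\rho(c),\rho(u))$, as required.

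Finally, on the equilibrium path $c_t\ge K$ in the first $n-K+1$ rounds. In these rounds the ceiling has no effect.
\end{proof}

\section{Directions for further research}\label{sec:open}

Our unrestricted statements concern the prepaid form. We do not know whether a guarantee that ignores purchases can secure $(1-o(1))nM$ for every atomless bounded distribution in all equilibria, including those in which the buyer sometimes overpays. With many buyers, it remains to find a guarantee as simple as that of Section~\ref{sec:auction} that secures the revenue of Myerson's optimal auction in every equilibrium. Finally, we have taken the guarantee to be fixed before play and enforced. It would be useful to know how much survives if refused offers can be verified only some of the time.

\end{document}
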